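# Optimal convergence rates of PIAG when the growth of the delays is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal incremental aggregated gradient (PIAG) method has explicit convergence rates when its delays grow like $k^b$. The step-sizes behind these rates use either the exponent $b$ or time stamps on the gradients. In this paper, we determine what is possible with neither. For convex and proximal PL problems, we give step-size rules that retain the known last-iterate rates for all $b<1$ simultaneously. For non-convex problems, we prove that this is impossible, and we characterize exactly which combinations of rate exponents a single rule can attain. In particular, no rule is optimal for two different values of $b$. A rule that is optimal without delays has exponent at most $(1-b)/(1+b)$ instead of $1-b$, and one rule attains the exponent $(1-b)^2$ for every $b<1$.

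## I. Introduction

Asynchronous methods let computing nodes proceed without waiting for each other, at the price of acting on outdated information. The step-size has to match the age of this information, but the age cannot always be observed. In network flow control, for example, a link measures its total load without seeing which past price each source is responding to [1].

The standard delay models go back to Bertsekas and Tsitsiklis [2], and PIAG is well understood under bounded delays [3], [4]. Wu, Magnússon, Feyzmahdavian and Johansson [5] studied unbounded delays $\tau_k\le ak^b+c$. For $b<1$, they obtained the rate $O(k^{-(1-b)})$ for non-convex and convex problems and $O(\lambda^{k^{1-b}})$ under the proximal PL condition. Their step-size is a function of $(a,b,c)$. The delay-adaptive step-sizes in [6] avoid these parameters by using time stamps.

Several methods need no delay bound. Those in [7]–[9] change the messages so that they carry information about the iterate a worker used. The method in [10] queries gradients at running averages and treats convex problems on a bounded domain. For asynchronous SGD, the dependence on the maximum delay has been removed by delay-adaptive steps [11], by clipping [12], and most recently for plain constant steps [13]. In that setting each gradient is applied once, so the number of workers bounds the average delay. PIAG reuses old gradients and has no such bound.

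This paper asks whether PIAG can attain the rates of [5] for all $b$ at once when its step-size depends only on the aggregated gradients. We call such step-size rules *blind*. To our knowledge, the question has not been studied before. Our contributions are as follows:

- For non-convex problems, we give a necessary and sufficient condition for a family of rate exponents to be attained by one blind rule. It shows that not knowing $b$ has an unavoidable polynomial cost.
- For convex problems with a bounded solution set, we show that a clipping rule without any parameters gives $O(k^{-(1-b)})$ at the last iterate for every $b<1$.
- For proximal PL problems, we give a blind rule with rate $O(\lambda^{k^{1-b}})$ for every $b<1$.

Describing adaptation by a family of attainable exponents follows work on bandits [14]; see [15] for the price of adaptivity in stochastic optimization. Our lower bound builds on the resisting oracle that reports a constant gradient [16], [17].

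### Notation and Preliminaries

We use the Euclidean norm and write $(t)_+=\max(t,0)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. For a closed proper convex function $r$, let $\operatorname{prox}_r(x)=\arg\min_z\{r(z)+\frac12\|z-x\|^2\}$. For $P=f+r$ with $L$-smooth $f$ and minimum $P^\star$, define
$$S(x)=\inf_{\xi\in\partial r(x)}\|\nabla f(x)+\xi\|,$$
$$D(x,g)=\max_z\Big\{r(x)-r(z)-\langle g,z-x\rangle-\tfrac L2\|z-x\|^2\Big\}.$$
The proximal PL condition with constant $\sigma\in(0,L]$ is
$$\sigma(P(x)-P^\star)\le L\,D(x,\nabla f(x)),\qquad\forall x\in\operatorname{dom}r. \tag{1}$$

## II. Problem Statement

We consider
$$\min_{x\in\mathbb R^d}\ P(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf^{(i)}. \tag{2}$$
Throughout, each $f^{(i)}$ is $L_i$-smooth, $L=(\frac1n\sum_iL_i^2)^{1/2}$, and $r$ is closed, proper and convex. The minimum is attained, and $P(x_0)-P^\star\le\Delta$.

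### A. PIAG

The method iterates
$$g_k=\frac1n\sum_{i=1}^n\nabla f^{(i)}\big(x_{k-\tau_k^{(i)}}\big),\qquad x_{k+1}=\operatorname{prox}_{\gamma_kr}(x_k-\gamma_kg_k), \tag{3}$$
with integer delays $\tau_k^{(i)}\in[0,k]$ and step-sizes $\gamma_k\ge0$. We set $\tau_k=\max_i\tau_k^{(i)}$. A zero step-size means $x_{k+1}=x_k$. If $\gamma_k>0$, then
$$\xi_{k+1}:=(x_k-x_{k+1})/\gamma_k-g_k\in\partial r(x_{k+1}). \tag{4}$$

### B. Blind step-size rules

A *blind rule* computes $\gamma_k\ge0$ deterministically from $x_0$, $r$ and $g_0,\dots,g_k$. It may use unlimited memory, arbitrarily long steps and zero steps. It does not see the delays.

Two of our rules use the following operation, denoted $\operatorname{Clip}(\bar\gamma,v)$, where $\bar\gamma,v>0$.

- If $\gamma_k=\bar\gamma$ gives $\|x_{k+1}-x_k\|\le v$, use it. We call this a *full* step.
- Otherwise, use the largest $\gamma_k\in(0,\bar\gamma)$ that gives $\|x_{k+1}-x_k\|=v$. We call this a *clipped* step.

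The clipped step exists because the step length is continuous in $\gamma_k$ and tends to zero with it. When $r\equiv0$, the operation is $\gamma_k=\min(\bar\gamma,v/\|g_k\|)$.

## III. Main Result

We use the delay model of [5].

**Assumption 1.** There are $a\in(0,1)$, $b\in[0,1]$ and $c\ge0$ such that $\tau_k\le\min(k,ak^b+c)$ for all $k$.

### A. Non-convex problems

Let $B\subseteq[0,1)$ be a non-empty set of possible growth exponents. A *profile* is a non-increasing function $\alpha:B\to(0,\infty)$. A blind rule *attains* $\alpha$ if, for every $b\in B$, every $a,c,L,\Delta$ and every $\delta>0$, there is a constant $C$ such that
$$\min_{t\le k}S(x_t)^2\le Ck^{-\alpha(b)+\delta},\qquad\forall k\ge C, \tag{5}$$
for all problems and delay sequences with these parameters. The rates in [5] correspond to $\alpha(b)=1-b$, with a different step-size sequence for each $b$.

Write $\beta=1/\alpha$. We call a profile *feasible* if there is a function $y:B\to[1,\infty)$ such that
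$$y(b')\ge2y(b)-(1-b')\beta(b)\qquad\text{for all }b\le b'\text{ in }B. \tag{6}$$
The case $b'=b$ reads $y(b)\le(1-b)\beta(b)$, and it implies $\alpha(b)\le1-b$.

Informally, $E^{y(b)}$ is the step-size sum that the rule spends within $E^{\beta(b)}$ iterations to reach accuracy $1/E$ under exponent $b$. If the true exponent is $b'>b$, these steps may lead uphill. Condition (6) requires the sum spent under $b'$ to be large enough to undo the climb.

Given a feasible profile, define
$$\psi(\theta)=\sup\{y(b):b\in B,\ \beta(b)\le\theta\}.$$
Then $\psi(\theta)\le\theta$, and $\psi(\theta)=-\infty$ if the set is empty. The following rule chooses its step-size by comparing the elapsed time with the accuracy reached so far.

**Algorithm 1.** Set $\gamma_0=\gamma_1=0$ and $E=2$. Epoch $j\ge1$ consists of the iterations $k\in[K,2K)$, where $K=2^j$.

1. Set $\theta=(\ln K-j^{2/3})/\ln E$. If $\psi(\theta)=-\infty$, use zero steps throughout the epoch and skip steps 2–4.
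2. Set $\bar\gamma=e^{j^{1/3}}E^{\psi(\theta)}/K$ and $v=\bar\gamma/(2\sqrt E)$.
3. Apply $\operatorname{Clip}(\bar\gamma,v)$ until a full step has been taken or $K/2$ iterations have passed. Use zero steps for the rest of the epoch.
4. If a full step was taken and its subgradient $\xi$ from (4) satisfies $\|g_{2K-1}+\xi\|^2\le1/E$, call the epoch *successful* and double $E$.

**Theorem 1.** Algorithm 1 attains every feasible profile.

*Proof.* See Appendix B. ∎

The rule uses none of $a,b,c,L,\Delta$. Section III-C shows that no other profiles can be attained.

### B. Convex and proximal PL problems

In the convex case, it is enough to limit the length of the steps.

**Theorem 2.** Suppose that each $f^{(i)}$ is convex, that $\{x:P(x)\le P^\star+1\}$ has diameter at most $R$, and that Assumption 1 holds with $b<1$. Let $\gamma_k$ be given by $\operatorname{Clip}(1,v_k)$ with
$$v_k=\frac{\ln(k+3)}{k+3}.$$
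Then $P(x_k)-P^\star\le Ck^{-(1-b)}$ for all $k\ge1$, where $C$ depends only on $a,b,c,L,\Delta,R$.

*Proof.* See Appendix C. ∎

A finite $R$ exists whenever the solution set is bounded. The idea that slowly moving query points make delays harmless is central to [10]. Theorem 2 obtains this effect within (3), without averaging or a bounded domain.

For the PL case we assume that $L$ and $\sigma$ are known, and set $\mu=\sigma/9$.

**Algorithm 2.** Proceed in stages $j=0,1,\dots$, and let $s$ be the first iteration of the current stage.

1. Set $\gamma=2^{-j-1}/L$ and $U=(L/\sigma)D(x_s,g_s)$. For $k\ge s$, let $v_k^2=3\gamma Ue^{-\mu\gamma(k-s)}$.
2. Use $\gamma_k=\gamma$ as long as the resulting step has length at most $v_k$.
3. At the first $k$ where this test fails, discard the step. Use zero steps for $\lceil(k+3)/\ln^2(k+3)\rceil$ iterations, and then start the next stage.

**Theorem 3.** Suppose that (1) holds and that Assumption 1 holds with $b<1$. Then Algorithm 2 gives $P(x_k)-P^\star=O(\lambda^{k^{1-b}})$ for some $\lambda\in(0,1)$ that depends only on $a,b,c,L,\sigma$.

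*Proof.* See Appendix D. ∎

Table I compares these results with those of [5].

| objective | $(a,b,c)$ known [5] | one blind rule for all $b<1$ |
|---|---|---|
| non-convex | $O(k^{-(1-b)})$ | $k^{-\alpha(b)+o(1)}$ with $\alpha$ feasible |
| convex | $O(k^{-(1-b)})$ | $O(k^{-(1-b)})$ |
| proximal PL | $O(\lambda^{k^{1-b}})$ | $O(\lambda^{k^{1-b}})$ |

*Table I: Rates with and without knowledge of the delays.*

### C. Optimal convergence rate

**Theorem 4.** A profile is attained by a blind rule if and only if it is feasible. Feasibility is necessary even if (5) is required only for $n=1$, $d=2$, $r\equiv0$, $L=25$, $\Delta=1$, $c=0$ and one fixed $a\in(0,1)$.

Thus the obstruction remains when $b$ is the only unknown parameter.

**Corollary 1.**

1. If an attainable profile has $\alpha(b)\ge1-b'$ for some $b<b'$ in $B$, then
$$\alpha(b')\le\frac{(1-b')\,\alpha(b)}{2\alpha(b)-(1-b')}. \tag{7}$$
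On $B=\{b,b'\}$, equality is attainable for every $\alpha(b)\in[1-b',1-b]$.
2. The profile $\alpha(b)=(1-b)^2$ is attainable on $[0,1)$.
3. If a rule attains a profile on $[0,1)$, then $\alpha(b)/(1-b)\to0$ as $b\to1$. For $b=1$, this rule has no worst-case bound of the form $O((\ln k)^{-\nu})$ with $\nu>0$.

*Proof.* See Appendix E. ∎

By (7), a rule with the optimal exponent $1-b'$ at $b'$ has no better exponent at any smaller $b$. This includes $b=c=0$, where there are no delays at all. In the other direction, $\alpha(0)=1$ forces $\alpha(b')\le(1-b')/(1+b')$.

#### 1) Proof of Theorem 4

Sufficiency is Theorem 1. For necessity, we show the rule a constant gradient and place hills between the points at which the gradient is evaluated.

Fix a blind rule, $x_0=0\in\mathbb R^2$ and $r\equiv0$. For $E\ge3$, let $\epsilon=E^{-1/2}$. Let $\{\gamma_k\}$ be the step-sizes that the rule chooses on the input $g_k\equiv(-\epsilon,0)$, and set $\Gamma_k=\sum_{t<k}\gamma_t$.

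For $b\in[0,1]$, define $T_0=0$, $T_1=1$ and $T_{i+1}=T_i+1+\lfloor aT_i^b\rfloor$. As in [5], we use sawtooth delays
$$\tau_k=k-T_i,\qquad k\in[T_i,T_{i+1}), \tag{8}$$
which satisfy Assumption 1 with $c=0$.

Let $N_b(t)$ be the number of indices $i\ge0$ with $T_i<t$. It is non-increasing in $b$. An interval $[2^j,2^{j+1})$ contains at most $1+2^{j(1-b)}/a$ of the $T_i$. Hence $N_b(t)=O(t^{1-b})$ for $b<1$, and $N_1(t)=O(\ln(t+1))$.

Let $t_b(E)$ be the first $t\ge1$ such that
$$5\Gamma_t\ge E+\max_{1\le s\le t}\frac{\Gamma_s^2}{N_b(s)}, \tag{9}$$
with $t_b(E)=\infty$ if there is none.

**Lemma 1.** For every integer $K$ with $1\le K<t_b(E)$, there is a $25$-smooth $f$ with $f(0)-\min f\le1$ on which the rule, under the delays (8), gives $\|\nabla f(x_k)\|^2\ge1/(4E)$ for all $k\le K$.

*Proof.* Let $J=N_b(K)$. For $0\le i\le J$, put $k_i=\min(T_i,K)$ and $X_i=\Gamma_{k_i}$, and let $H_i=X_{i+1}-X_i$ for $i<J$. On each interval $[X_i,X_{i+1}]$ with $H_i\ge1$, let $h$ be the distance to the nearer endpoint. Set $h=0$ elsewhere. Define
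$$F(z)=\int_0^z\big(h(t)-1+\min\{1,(t-X_J)_+\}\big)\,dt,$$
$$q(z)=\sin^2\big(\pi\min\{h(z),\tfrac12\}\big),$$
$$\tilde f(z_1,z_2)=F(z_1)+q(z_1)\sin z_2,\qquad f(x)=\epsilon^2\tilde f(x/\epsilon).$$

*Smoothness.* The function $F'$ is $1$-Lipschitz. The function $q$ is continuously differentiable, with $0\le q\le1$, $|q'|\le\pi$ and $2\pi^2$-Lipschitz derivative. Thus $\tilde f$ and $f$ are smooth with constant $1+2\pi^2+\pi<25$.

*Initial gap.* The integral of $h$ over $[X_i,X_{i+1}]$ is at least $(H_i^2-H_i)/4$. Therefore, for $1\le j\le J$,
$$4F(X_j)\ge\sum_{i<j}H_i^2-5X_j.$$
For $1\le s\le k_j$, the index $m=N_b(s)$ satisfies $m\le j$ and $k_m\ge s$. The Cauchy–Schwarz inequality gives
$$\sum_{i<j}H_i^2\ge X_m^2/m\ge\Gamma_s^2/N_b(s).$$
Since (9) fails at $t=k_j$, we obtain $F(X_j)\ge-E/4$.

On each $[X_i,X_{i+1}]$ and on $[X_J,\infty)$, the negative part of $F'$ has integral at most $1$. Also, $F\ge0$ on $(-\infty,0]$. Hence $\tilde f\ge-E/4-2\ge-E$, so $f\ge-1=f(0)-1$. The minimum is attained, because $\tilde f$ is periodic in $z_2$, constant for $z_1\ge X_J+1$, and equal to $-z_1$ for $z_1\le0$.

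*Iterates.* We have $\nabla f(\epsilon X_i,0)=(-\epsilon,0)$ for every $i$. By induction, $g_k=(-\epsilon,0)$ for $k<K$, and $x_k=(\epsilon\Gamma_k,0)$ for $k\le K$. Consequently,
$$\nabla f(x_k)=\epsilon\,\big(h(\Gamma_k)-1,\ q(\Gamma_k)\big).$$
At every point, either $h\le\frac12$ or $q=1$. The norm is therefore at least $\epsilon/2$. ∎

Suppose now that the rule attains $\alpha$. By Lemma 1 and (5), $t_b(E)$ is finite for every $b\in B$, and
$$t_b(E)\le E^{\beta(b)+o(1)}\quad\text{as }E\to\infty. \tag{10}$$
Let $Y_b(E)=\Gamma_{t_b(E)}$. For $b\le b'$, condition (9) for $b'$ implies (9) for $b$, so $t_b(E)\le t_{b'}(E)$. We may thus take $s=t_b(E)$ in (9) for $b'$. This gives
$$5Y_b(E)\ge E,\qquad5Y_{b'}(E)\ge\frac{Y_b(E)^2}{N_{b'}(t_b(E))}. \tag{11}$$
Define
$$y(b)=\liminf_{E\to\infty}\frac{\ln Y_b(E)}{\ln E}. \tag{12}$$
The first inequality in (11) gives $y(b)\ge1$. The second, with $b'=b$, gives $Y_b(E)\le5N_b(t_b(E))$, so $y(b)$ is finite by (10). Finally, (10) gives $N_{b'}(t_b(E))\le E^{(1-b')\beta(b)+o(1)}$. Taking logarithms in (11) yields (6). ∎

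## IV. Numerical Example

We evaluate (6) on $B=\{0,0.2,0.6\}$, which contains the two sublinear exponents used in the experiments of [5]. The entries of Table II are exact values computed from (6). In each blind row, no entry can be increased without decreasing another.

| step-size policy | $\alpha(0)$ | $\alpha(0.2)$ | $\alpha(0.6)$ | $y(0),\,y(0.2),\,y(0.6)$ |
|---|---|---|---|---|
| $b$ known | $1$ | $4/5$ | $2/5$ | – |
| blind, priority to $0$, then $0.2$ | $1$ | $2/3$ | $2/9$ | $1,\ 1.2,\ 1.8$ |
| blind, priority to $0$, then $0.6$ | $1$ | $1/2$ | $1/4$ | $1,\ 1.2,\ 1.6$ |
| blind, priority to $0.2$ | $4/5$ | $4/5$ | $4/15$ | $1,\ 1,\ 1.5$ |
| blind, priority to $0.6$ | $2/5$ | $2/5$ | $2/5$ | $1,\ 1,\ 1$ |

*Table II: Rate exponents for non-convex problems.*

For example, $O(E^{2.5})$ iterations suffice to reach $S^2\le1/E$ when $b=0.6$ is known. A blind rule that is optimal without delays cannot guarantee an exponent of $E$ below $4$.

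## V. Conclusion

We have determined how ignorance of the delay growth affects PIAG. The known convex and proximal PL rates can be retained for all sublinear growth exponents. For non-convex problems, the attainable exponents are exactly those satisfying (6), so some information about the delays is necessary to retain the rates of [5]. The lower bound concerns deterministic step-size rules for the recursion (3). It does not cover randomized rules or methods that restart from an earlier iterate. The convex and PL cases with $b=1$ remain open.

## Appendix

### A. One-step inequalities

Write $p_k=P(x_k)-P^\star$, $\ell_k=\|x_{k+1}-x_k\|$ and $w_k=\sum_{t=k-\tau_k}^k\ell_t$. The following estimates are standard in the analysis of PIAG [3], [6].

**Lemma 2.** If $\gamma_k>0$, then
$$p_{k+1}\le p_k-\ell_k^2/\gamma_k+L\ell_kw_k, \tag{13}$$
$$\|\nabla f(x_{k+1})+\xi_{k+1}\|\le\ell_k/\gamma_k+Lw_k. \tag{14}$$
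If, in addition, each $f^{(i)}$ is convex, then for all $x\in\operatorname{dom}r$,
$$2\gamma_k\big(P(x_{k+1})-P(x)-\tfrac L2w_k^2\big)\le\|x_k-x\|^2-\|x_{k+1}-x\|^2. \tag{15}$$

*Proof.* Since $\frac1n\sum_iL_i\le L$, we have $\|\nabla f(x_k)-g_k\|\le L(w_k-\ell_k)$ and $\|\nabla f(x_{k+1})-g_k\|\le Lw_k$. The second bound and (4) give (14). By (4),
$$r(x_{k+1})-r(x_k)\le-\ell_k^2/\gamma_k-\langle g_k,x_{k+1}-x_k\rangle.$$
Adding the descent lemma for $f$ and using the first bound gives (13).

Smoothness and convexity of each $f^{(i)}$ at $x_{k-\tau_k^{(i)}}$ yield
$$f(x_{k+1})\le f(x)+\langle g_k,x_{k+1}-x\rangle+\tfrac L2w_k^2.$$
Adding $r(x_{k+1})\le r(x)+\langle\xi_{k+1},x_{k+1}-x\rangle$ and using (4) gives (15). ∎

### B. Proof of Theorem 1

Fix the true exponent $b\in B$ and put $u=1-b$. All constants below depend only on $a,b,c,L,\Delta$ and the functions $\alpha,y$. We first show that
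$$\theta<\beta(b)\ \Longrightarrow\ 2\psi(\theta)-u\theta\le y(b), \tag{16}$$
$$\theta\ge\beta(b)\ \Longrightarrow\ y(b)\le\psi(\theta)\le u\theta. \tag{17}$$
Take $\tilde b\in B$ with $\beta(\tilde b)\le\theta$. If $\tilde b<b$, then (6) gives $2y(\tilde b)\le y(b)+u\theta$. If $\tilde b\ge b$, then $y(\tilde b)\le(1-\tilde b)\beta(\tilde b)\le u\theta$. When $\theta<\beta(b)$, only the first case occurs, since $\beta$ is non-decreasing. This proves (16). When $\theta\ge\beta(b)$, we have $y(b)\le u\theta$, so both cases give $y(\tilde b)\le u\theta$. The choice $\tilde b=b$ gives the lower bound in (17).

Let $A=c+3$, so that $\tau_k+1\le AK^b$ throughout epoch $j$. Define the summable sequence
$$\eta_j=LA\exp(2j^{1/3}-uj^{2/3}).$$
Choose $j_0\ge2$ such that $AK^b\le K/4$ and $\eta_j\le\frac12$ for all $j\ge j_0$. The second half of every epoch has zero steps. Hence, in each epoch $j\ge j_0$ that is not skipped,
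$$w_k\le AK^bv,\qquad g_{2K-1}=\nabla f(x_{2K-1}). \tag{18}$$
We bound the change of $P$ over such an epoch, using $K=e^{j^{2/3}}E^\theta$.

**Case 1: $\theta<\beta(b)$.** By (13), (18) and (16), $P$ increases by at most
$$LAK^{1+b}v^2\le\eta_jE^{2\psi(\theta)-u\theta-1}\le\eta_jE^{y(b)-1}.$$

**Case 2: $\theta\ge\beta(b)$.** By (17),
$$LAK^b\bar\gamma\le\eta_jE^{\psi(\theta)-u\theta}\le\tfrac12. \tag{19}$$
By (13), each clipped step decreases $P$ by at least $v^2/(2\bar\gamma)=\bar\gamma/(8E)$. The full step, if there is one, increases $P$ by at most $v^2/(2\bar\gamma)$, which any preceding clipped step offsets. If no clipped step precedes it, then $w_k=\ell_k$, and (13) shows that it does not increase $P$. Thus $P$ does not increase over the epoch.

Let $E_j$ be the value of $E$ at the start of epoch $j$. All steps before epoch $j_0$ have length at most $e^{j_0^{1/3}}$, so (13) bounds $p_{2^{j_0}}$ by a constant. Since $E_j$ is non-decreasing and $y(b)\ge1$, the two cases give a constant $C_1$ with
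$$p_{2^j}\le C_1E_j^{y(b)-1},\qquad\forall j\ge j_0. \tag{20}$$

Choose $j_1\ge j_0$ with $e^{j_1^{1/3}}>16C_1$. We claim that every epoch $j\ge j_1$ in Case 2 is successful. If it had $K/2$ clipped steps, then $P$ would decrease by at least
$$\frac{K\bar\gamma}{16E_j}\ge\frac{e^{j^{1/3}}}{16}E_j^{y(b)-1},$$
which contradicts (20). So a full step is taken, say at iteration $k$. By (14), (18) and (19),
$$\|\nabla f(x_{k+1})+\xi_{k+1}\|\le\frac{3v}{2\bar\gamma}\le E_j^{-1/2}.$$
Since $x_{2K-1}=x_{k+1}$, (18) shows that the test in step 4 is passed. This proves the claim.

Consider the deficit
$$z_j=\alpha(b)(j\ln2-j^{2/3})-\ln E_j.$$
Case 2 occurs exactly when $z_j\ge0$. Since $\alpha(b)\le1$, the first term grows by at most $\ln2$ per epoch. For $j\ge j_1$, the claim therefore gives $z_{j+1}\le\max(z_j,\ln2)$. Hence there is a constant $C_2$ with
$$E_j\ge C_2^{-1}\,2^{\alpha(b)j}e^{-j^{2/3}}.$$

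For all $j$ beyond a further constant, this exceeds $2^{j_0}\ge E_{j_0}$. Some epoch in $[j_0,j)$ has then been successful. By (18), the latest one provides $t<2^j$ with $S(x_t)^2\le2/E_j$. Taking $j=\lfloor\log_2k\rfloor$ proves (5). ∎

### C. Proof of Theorem 2

Here $C$ denotes constants that depend only on $a,b,c,L,\Delta,R$.

**Boundedness.** Since $t-\tau_t\ge((1-a)t-c)_+$, we have $w_t\le C(t+1)^bv_t$. By (13),
$$p_{t+1}\le p_t-\ell_t^2/\gamma_t+C(t+1)^bv_t^2. \tag{21}$$
The last term is summable for $b<1$, so $p_t\le C$. For a fixed minimizer $x^\star$, convexity gives $\|x_t-x^\star\|\le R\max(1,p_t)\le C$.

**Best iterate.** Fix $k\ge2$, and let $m=\lfloor k/2\rfloor$ and $G=\sum_{t=m}^{k-1}\gamma_t$. For $t\in[m,k)$ we have $v_k\le v_t\le Cv_k$. Each step has either $\gamma_t=1$ or $\ell_t=v_t$, so
$$\frac1{\gamma_t}\le1+\frac{\ell_t^2}{\gamma_tv_k^2}.$$
The Cauchy–Schwarz inequality and the sum of (21) give
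$$\frac1G\le\frac4{k^2}\sum_{t=m}^{k-1}\frac1{\gamma_t}\le Ck^{b-1}+\frac{Cp_m}{\ln^2k}. \tag{22}$$
Choose $\rho=Ck^{2b}v_k^2>0$ such that $\frac L2w_t^2\le\rho$ for $t\in[m,k)$. Summing (15) with $x=x^\star$ yields
$$\underline p:=\min_{m\le t\le k}p_t\le C/G+\rho. \tag{23}$$

**Last iterate.** We use earlier iterates as comparison points, as in [18]. For $i\ge0$, let $s_i$ be the last index in $[m,k]$ with $p_{s_i}\le\underline p+2i\rho$, and let $G_i=\sum_{t=s_i}^{k-1}\gamma_t$. Summing (15) with $x=x_{s_i}$ gives
$$\sum_{t=s_i}^{k-1}\gamma_t(p_{t+1}-p_{s_i})\le\rho G_i.$$
Every term on the left is non-negative, and those with $t\ge s_{i+1}$ are at least $2\rho\gamma_t$. Thus $G_{i+1}\le G_i/2$, and $G_i\le2^{-i}k$.

If $s_i<k$, the step at $t=s_i$ increases $P$, so (13) gives $\ell_t/\gamma_t<Lw_t$. Whether this step is full or clipped, it follows that $G_i\ge\gamma_t\ge1/(Ck^b)$. Therefore $s_i=k$ for some $i\le C\ln k$, which means that $p_k\le\underline p+C\rho\ln k$.

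Since $\rho\ln k\le Ck^{b-1}$, (22) and (23) now give
$$k^{1-b}p_k\le C+\frac C{\ln^2k}\,m^{1-b}p_m.$$
The factor $C/\ln^2k$ is at most $\frac12$ for all $k$ beyond a constant. By induction, $k^{1-b}p_k$ is bounded. ∎

### D. Proof of Theorem 3

The descent lemma gives $D(x,\nabla f(x))\le P(x)-P^\star$. Convexity of $r$ gives $D(x,\nabla f(x))\le S(x)^2/(2L)$, so (1) implies
$$2\sigma(P(x)-P^\star)\le S(x)^2. \tag{24}$$
We also use the following consequence of [6, Theorem 2(3)], obtained with $h=\frac12$ and $\sigma\le L$.

**Lemma 3 ([6]).** If (1) holds and PIAG uses a constant step-size with $\gamma L(\tau_t+1)\le\frac12$ for all $t<k$, then $p_k\le e^{-\sigma\gamma k/9}p_0$.

Let $\bar\tau_k=ak^b+c+1$. Since $b<1$, there is $k_0=k_0(a,b,c)\ge1$ such that a stage starting at $s\ge k_0$ uses no gradient from before the preceding pause. Such a stage is a run of PIAG started at $x_s$, and
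$$p_s\le U\le(L/\sigma)p_s.$$
We call these stages *clean*.

**Number of stages.** In a clean stage, the test cannot fail at iteration $k$ if $\gamma L\bar\tau_k\le\frac12$. Indeed, the earlier steps in the delay window have length at most $e^{\mu\gamma\tau_k/2}v_k\le1.1v_k$. If the trial step had length $\ell>v_k$, then (13) would give
$$0\le p_k-\ell^2/\gamma+1.1L\bar\tau_k\ell^2\le p_k-0.45\,\ell^2/\gamma.$$
By Lemma 3, this implies $\ell^2\le3\gamma p_k\le v_k^2$, a contradiction.

It follows that every stage started by time $k$ has
$$\gamma\ge\underline\gamma:=2^{-k_0-2}/(L\bar\tau_k).$$
Hence there are $O(\ln k)$ stages up to time $k$, and their pauses take $O(k/\ln k)$ iterations in total.

**Progress in a stage.** Let $t<k$ be an accepted step in a clean stage. All steps in its delay window have length at most $\hat v:=v_{\max(s,t-\tau_t)}$, and
$$\hat v^2\le3\gamma Ue^{-\mu\underline\gamma(t+1-s-\bar\tau_k)}.$$
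By (14) and (24),
$$p_{t+1}\le\frac{(1/\gamma+L\bar\tau_k)^2}{2\sigma}\,\hat v^2\le C\bar\tau_k^2\,e^{-\mu\underline\gamma(t+1-s)}p_s, \tag{25}$$
where $C\ge1$ is independent of $k$ and of the stage. This bound does not require $\gamma L\bar\tau_k\le\frac12$.

For the last stage that starts before $k_0$, the same argument gives (25) with $p_s$ replaced by a constant. This is because, for a given problem, its value of $U$ and all earlier step lengths take only finitely many values over all delay sequences. Multiplying (25) over the stages gives
$$p_k\le\exp\Big(O(\ln^2k)-\mu\underline\gamma\big(k-k_0-O(k/\ln k)\big)\Big).$$
Since $\underline\gamma k$ is at least a constant multiple of $k^{1-b}$, the result follows. ∎

### E. Proof of Corollary 1

Write $u=1-b$ and $u'=1-b'$.

**Part 1.** By (6),
$$u'\beta(b')\ge y(b')\ge2-u'\beta(b),$$
which is (7). When equality holds in (7) and $\alpha(b)\in[u',u]$, the values $y(b)=1$ and $y(b')=2-u'\beta(b)$ satisfy (6).

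**Part 2.** Take $y(b)=1/u$. Then (6) reads $1/u'\ge2/u-u'/u^2$, which is equivalent to $(u-u')^2\ge0$.

**Part 3.** Let $y$ be given by (12). Letting $b'\to1$ in (6) gives $\liminf_{b'\to1}y(b')\ge2y(b)$ for every $b$. Since $y\ge1$, this forces $y(b')\to\infty$. Hence $\alpha(b)/(1-b)\le1/y(b)\to0$.

Suppose that the rule also had a worst-case bound $O((\ln k)^{-\nu})$ for $b=1$. Lemma 1 would give $\ln t_1(E)=O(E^{1/\nu})$. For every $b<1$, we have $t_b(E)\le t_1(E)$, so (9) yields
$$Y_b(E)\le\Gamma_{t_1(E)}\le5N_1(t_1(E))=O(E^{1/\nu}).$$
Then $y\le1/\nu$ on $[0,1)$, a contradiction. ∎
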